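# The Price of Unknown Membership: Exact Minimax Rates for Multi-Manifold Clustering without Transversality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering and spectral estimation from $n$ unlabeled points on a union of unknown $d$-dimensional manifolds with $k$ bounded derivatives. No angle between the manifolds is assumed. We require only that the part of one manifold within distance $t$ of another has volume $O(t^\kappa)$. Put $\beta=k\kappa$. Uniformly consistent clustering is impossible for $\beta\le1$, and every label can be recovered for $\beta>d$. In between, the minimax misclassification rate is, up to constants,
$$V_n=n^{-\frac{\beta-1}{d-1}}(\log n)^{-\frac d{d-1}}.$$
For densities of smoothness $s$, the minimax rate for eigenpairs of the tensorized Laplace–Beltrami operator is $n^{-s/(2s+d)}+V_n^{1/2+s/d}$. The second term disappears when the labels are revealed. Unknown membership therefore costs nothing in rate exactly when $\beta\ge1+2sd(d-1)/(2s+d)^2$, and otherwise costs a power of $n$, even for two noiseless manifolds. A polynomial-time algorithm that does not know $\kappa$ attains the clustering rate up to logarithms. The upper bounds hold in every ambient dimension, and the lower bounds in ambient dimension at least $3d+2$.

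## 1 Introduction

In multi-manifold clustering (MMC), one observes points drawn from several low-dimensional manifolds and must decide which manifold produced each point. García Trillos, He and Li (2023) attached a spectral target to this problem: the tensorized Laplace–Beltrami operator, which acts on each manifold separately. Chen and Li (2026) showed that an oracle who knows the manifolds and the labels can estimate its eigenpairs at rate $n^{-s/(2s+d)}$, and no faster. Their bound for unlabeled data is $n^{-1/(2.5d-1)}$, up to logarithms. They ask whether this gap comes from the method or is a true statistical cost of unknown membership.

Existing guarantees for separating manifolds of equal dimension assume a gap or a positive angle between them (Arias-Castro, Chen and Lerman, 2011; Arias-Castro, Lerman and Zhang, 2017; García Trillos, He and Li, 2023; Chen, Little and Narayan, 2025). For example, local PCA labels correctly the points farther than order $(\log n/n)^{1/d}$ from a transversal intersection. Aamari and Berenfeld (2024) need no assumption on intersections, but they separate strata by dimension only. For one manifold, minimax rates are known for the support (Aamari and Levrard, 2019) and for eigenpairs (García Trillos, Li and Venkatraman, 2025; Chaubet and Divol, 2025). None of these results shows that the labels have statistical value.

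We replace the angle by a volume condition modeled on the margin condition of Mammen and Tsybakov (1999). It permits tangencies, near misses and irregular intersection sets.

Our first contribution is a lower bound caused by unknown membership (Theorem 1). If two manifolds stay within $n^{-k/d}$ of each other along a thin closed shell, the pieces inside the shell can be exchanged without changing the data. The enclosed region is much larger than the shell. Most errors thus occur where the two sheets are easy to tell apart locally, and the rate has an isoperimetric exponent.

Our second contribution is a matching upper bound, including the logarithm (Theorem 2). The logarithm is a gain. A shell much thinner than $n^{-1/d}\log n$ is crossed somewhere by an unusually dense chain of sample points, and one such chain determines how the sheets continue. The two theorems answer the question of Chen and Li for components of equal dimension (Corollary 3).

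Our third contribution is a polynomial-time clustering algorithm that adapts to the margin and loses only logarithms (Theorem 4).

Several tools are borrowed. Flipping signs on a percolation cluster is the device of Edwards and Sokal (1988). The scale attached to a jet in Section 3.2 is of the kind used by Fefferman and Phong (1978). We count paths using the duality between path families and capacity (Ziemer, 1969). Trusting only the region where all consistent models agree is familiar from Cohn, Atlas and Ladner (1994). Local polynomial patches come from Aamari and Levrard (2019).

### 1.1 Notation and Assumptions

Fix integers $N\ge2$, $2\le d<D$ and $k\ge2$, and reals $\kappa>0$ and $L\ge1$. Set $\beta:=k\kappa$. We write $|A|$ for the $d$-dimensional volume of a set $A$, and $d_H$ for Hausdorff distance. The constants $c,C>0$ depend only on fixed parameters, and $n$ is always sufficiently large in terms of these.

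**Assumption 1 (Manifold geometry).** Each of $M_1,\dots,M_N$ is a compact, connected, $d$-dimensional submanifold without boundary, contained in $\overline B(0,L)\subset\mathbb R^D$. For every $x\in M_j$, the manifold $M_j$ coincides in the open ball $B(x,1/L)$ with the graph over $x+T_xM_j$ of a map whose $W^{k,\infty}$ norm is at most $L$.

We call any such manifold a *component*. Components have reach bounded below and volume bounded above and below.

**Assumption 2 (Margin).** For all $j\ne l$ and $t>0$,
$$|\{x\in M_j:\operatorname{dist}(x,M_l)\le t\}|\le Lt^\kappa .$$

Contact of order $p$ along a submanifold of codimension $c$ gives $\kappa=c/p$. In particular, each equal-dimensional configuration satisfying the angle condition of Chen and Li has $\kappa=1$ for some $L$. Let $\mathbf M$ be the class of configurations $\mathcal M=(M_1,\dots,M_N)$ satisfying Assumptions 1 and 2. It is compact for $d_H$, by the Arzelà–Ascoli theorem and Fatou's lemma.

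The pairs $(X_a,Z_a)$, $a\in[n]$, are independent. The label $Z_a$ equals $j$ with probability $w_j$, and then $X_a$ has density $\rho_j$ on $M_j$. Only $\mathcal X_n=(X_a)_a$ is observed. With $q_j:=w_j\rho_j$, the tensorized operator is
$$\Delta_{\mathcal M}f=\big(-q_j^{-1}\operatorname{div}(q_j^2\nabla f_j)\big)_{j\in[N]} .$$
Its eigenpairs $(\lambda_\ell,f_\ell)$ are listed in increasing order, with $\sum_j\int f_{\ell,j}^2q_j=1$. Fix an index $\ell>N$.

**Assumption 3 (Density class).** (a) $1/L\le q_j\le L$. (b) For an integer $2\le s\le k-2$, each $q_j$ has $W^{s,\infty}$ norm at most $L$ in the charts of Assumption 1, and $|\lambda_{\ell\pm1}-\lambda_\ell|\ge1/L$.

The clustering risk, over Assumptions 1, 2 and 3(a), is
$$\mathfrak R_n^{\rm cl}:=\inf_{\widehat Z}\sup\mathbb E\min_{\pi\in S_N}\frac1n\#\{a:\widehat Z_a\ne\pi(Z_a)\}.$$
Under 3(b), $f_\ell$ is supported on a single component $M_j$. An eigenpair estimator consists of a number $\widehat\lambda$ and a function $\widehat f$ on $\mathbb R^D$. Following Chen and Li, we use the loss
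$$d_{\rm eig}:=|\widehat\lambda-\lambda_\ell|+\min_\pm\|\widehat f\pm f_{\ell,j}\|_{H^1(M_j)} .$$
Let $\mathfrak R_n^{\rm eig}$ be its minimax risk over Assumptions 1–3. Let $\mathfrak R_n^{\rm or}$ be the same risk when the labels, but not the manifolds, are revealed.

### 1.2 Main Results

Define
$$V_n:=\begin{cases}1,&\beta\le1,\\ n^{-\frac{\beta-1}{d-1}}(\log n)^{-\frac d{d-1}},&1<\beta<d,\\ 0,&\beta\ge d.\end{cases}$$

**Theorem 1 (Lower bounds).** Let $D\ge3d+2$ and let $L$ be sufficiently large. Then
$$\mathfrak R_n^{\rm cl}\ge cV_n,\qquad \mathfrak R_n^{\rm eig}\ge c\big(n^{-\frac s{2s+d}}+V_n^{\frac12+\frac sd}\big),\qquad \mathfrak R_n^{\rm or}\ge cn^{-\frac s{2s+d}} .$$
Without labels, the minimax risk for $\lambda_\ell$ alone is at least $cV_n^{1+s/d}$.

**Theorem 2 (Matching upper bounds).** Let $D$ and $L$ be arbitrary. If $\beta<d$, then $\mathfrak R_n^{\rm cl}\le CV_n$. If $\beta>d$, all labels can be recovered up to a permutation, with probability tending to one uniformly over the class. For every $\beta$,
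$$\mathfrak R_n^{\rm eig}\le C\big(n^{-\frac s{2s+d}}+V_n^{\frac12+\frac sd}\big),\qquad \mathfrak R_n^{\rm or}\le Cn^{-\frac s{2s+d}} .$$

Comparing exponents gives the following.

**Corollary 3 (Price of unknown membership).** In the setting of Theorem 1, $\mathfrak R_n^{\rm eig}\asymp\mathfrak R_n^{\rm or}$ if and only if
$$\beta\ge\beta_*:=1+\frac{2sd(d-1)}{(2s+d)^2}.$$
If $\beta<\beta_*$, the ratio of the two risks grows at least like a power of $n$.

Note that $\beta_*\le1+(d-1)/4<d$. For smooth transversal components we may take $\kappa=1$ and $k$ large, so the oracle rate is attained there.

**Theorem 4 (Polynomial-time clustering).** There is an algorithm that depends only on $(N,d,D,k,L)$, uses $n^{O(1)}$ arithmetic operations, and has the following guarantees. If $1<\beta\le d$, its expected misclassification is at most $C(\log n/n)^{(\beta-1)/(d-1)}$. If $\beta>d$, it recovers all labels with probability tending to one.

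Sections 2, 3 and 4 prove Theorems 1, 2 and 4. Section 5 lists open questions, and Appendix A collects analytic tools.

## 2 Minimax Lower Bound

Until the last paragraph of this section we assume $\beta<d$.

### 2.1 Distribution Construction

#### 2.1.1 Reference Densities

Put $m=\lceil(\ell-N)/2\rceil$. Let $\mathbb T$ be the product of a unit circle, with coordinate $x_1$, and $d-1$ circles of radius $1/(m+1)$. Let $\iota:\mathbb T\to\mathbb R^{2d}$ be the standard isometric embedding, and write $|x|$ for the distance to the origin of $\mathbb T$.

The nonzero Laplace eigenvalues of $\mathbb T$ below $(m+1)^2$ are $1,4,\dots,m^2$, each double. For the weight $q^0=1+\epsilon_0\cos(2mx_1)$, first-order perturbation theory splits the last one into $m^2(1\pm\frac32\epsilon_0)+o(\epsilon_0)$. The plus sign belongs to an eigenfunction $f^0$ that is odd in $x_1$ and $C^1$-close to a positive multiple of $\sin(mx_1)$. Fix a small $\epsilon_0$, with the sign that makes this the $(\ell-N)$-th nonzero eigenvalue. Then $f^0(0)=0$, and $\nabla f^0(0)$ is a positive multiple of $e_1$.

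Set $q_1^0=q^0$, and $q_j^0=4m^2q^0$ for $j\ge3$. Let $q_2^0$ be a smooth function between $q^0$ and $4m^2q^0$, equal to the former on $B(0,r_0)$ and to the latter outside $B(0,2r_0)$. As $r_0\to0$, it converges boundedly and almost everywhere to $4m^2q^0$, so the eigenvalues converge. Fix $r_0$ such that, for every $j\ge2$, the first nonzero eigenvalue for $q_j^0$ exceeds $2m^2$. On $N$ copies of $\mathbb T$ with these weights, $\lambda_\ell$ is simple and has eigenfunction $f^0$ on the first copy.

#### 2.1.2 Perturbation Templates

With $c_1$ small and $c_2$ large, choose
$$\begin{aligned}&h=c_1n^{-1/d},\quad W=c_2h\log n,\quad R=V_n^{1/d}&&\text{if }1<\beta<d,\\ &h=n^{-2},\quad W=c_2h,\quad R\text{ a small constant}&&\text{if }\beta\le1.\end{aligned}$$
In both cases $W=o(R)$. Define the shell $\Sigma=\{R\le|x|\le R+W\}$.

For $i=0,\dots,d$, consider the grid of cubes with vertices $h\mathbb Z^d+\frac{ih}{d+1}(1,\dots,1)$. Every point is at distance at least $h/(2d+2)$ from the faces of one of these grids, because each coordinate rules out at most one $i$. For each cube $v$ of grid $i$ that meets $\Sigma$, set $\operatorname{col}(v)=i$ and $a_v=h^k\phi_v$. Here $\phi_v\ge0$ is a rescaled copy of a fixed smooth bump. It is supported inside $v$ and equals one at distance at least $h/(2d+2)$ from the faces.

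We add two templates of color $d+1$. Let $\zeta$ be smooth on $\mathbb T\setminus\{0\}$, equal to $|x|$ on $B(0,r_0)$ and at least $r_0$ elsewhere. Put
$$a_{\rm in}=(R+h)^{-k}\big((R+h)^2-|x|^2\big)_+^k,\qquad a_{\rm out}=(\zeta-R-W+h)_+^k .$$
All templates are uniformly bounded in $W^{k,\infty}$, and templates of the same color have disjoint supports. Moreover,
$$\max_va_v(x)\ge c\,(h+\operatorname{dist}(x,\Sigma))^k\qquad\text{for all }x\in\mathbb T.\tag{1}$$

#### 2.1.3 The Perturbed Family

Let $\mathbf e_0,\dots,\mathbf e_{d+1}$ be an orthonormal basis of $\mathbb R^{d+2}$, and let $\eta>0$ be a small constant. For signs $\xi_v=\pm1$ with $\xi_{\rm out}=1$, define
$$g_\xi=\eta\sum_v\xi_va_v\mathbf e_{\operatorname{col}(v)},\qquad M_1=\{(\iota(x),g_\xi(x))\},\qquad M_2=\{(\iota(x),-g_\xi(x))\}.$$
We say that these points lie *over* $x$. The other components are distant translates of $\iota(\mathbb T)$. Both $M_1$ and $M_2$ carry the metric
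$$\mathsf g=I+\eta^2\sum_v\nabla a_v\otimes\nabla a_v,$$
which does not depend on $\xi$.

Fix a nonzero smooth $b\ge0$ supported in the open unit ball, and put $b_R=R^sb(\cdot/R)$. (For the clustering bound one may take $b_R=0$.) Set
$$q_1=c_*(q_1^0+\xi_{\rm in}b_R),\qquad q_2=c_*(q_2^0-\xi_{\rm in}b_R),\qquad q_j=c_*q_j^0\quad(j\ge3).$$
The normalizing constant $c_*$ does not depend on $\xi$.

### 2.2 Verification of the Testing Conditions

**Lemma 5 (Feasibility).** For $L$ large, every member of the family satisfies Assumptions 1–3.

*Proof.* The regularity bounds are immediate. The eigengap persists by Lemma 17, since $\eta$ and $R$ are small.

Because $g_\xi$ is Lipschitz, the point of $M_1$ over $x$ is at distance at least $c|g_\xi(x)|$ from $M_2$, and conversely. By (1), the part of one sheet within $t^k$ of the other is empty if $t<ch$. For $ch\le t\le1$ it lies over the $Ct$-neighborhood of $\Sigma$, so its volume is at most $C(W+t)(R+t)^{d-1}$.

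For $t\ge R$ this is at most $Ct^d\le Ct^\beta$. For $t\le R$ it is at most $Ct\,(W/h)R^{d-1}$. If $\beta>1$, then $(W/h)R^{d-1}\le Ch^{\beta-1}\le Ct^{\beta-1}$. If $\beta\le1$, then $(W/h)R^{d-1}\le C\le Ct^{\beta-1}$. In all cases the volume is at most $C(t^k)^\kappa$. ∎

**Lemma 6 (Undetectable exchange).** Draw the free signs independently and uniformly, and then draw the sample. There are an event $\mathcal D$ of probability at least $1-1/n$ and a measure-preserving involution of $\mathcal D$ that

- leaves $\mathcal X_n$ unchanged and reverses $\xi_{\rm in}$;
- exchanges the labels 1 and 2 of all points over $B(0,R)$;
- changes no label over $\{|x|\ge2R\}$.

*Proof.* Write each observation on $M_1\cup M_2$ as $(\iota(y),\varsigma g_\xi(y))$, where $\varsigma=\pm1$ encodes its label and $y$ is its base point. Join two templates if both are positive at a common base point. Let $\mathcal D$ be the event that "in" and "out" are not connected in this graph.

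Suppose they are connected. A shortest path then gives distinct base points $y_0,\dots,y_p$ with consecutive distances at most $\sqrt d\,h$ and with $p\sqrt d\,h\ge W-2h$. A chain with $p$ such steps exists with probability at most $n(Cnh^d)^p$. If $\beta>1$, our constants ensure $Cnh^d\le e^{-1}$ and $p\ge2\log n$. If $\beta\le1$, they ensure $p\ge1$, and $Cn^2h^d\le1/n$. Hence $\mathbb P(\mathcal D)\ge1-1/n$.

On $\mathcal D$, let $\mathcal C$ be the cluster of "in". Reverse $\xi_v$ for every $v\in\mathcal C$. Reverse $\varsigma$ for every observation at whose base point some template of $\mathcal C$ is positive. This is an involution, since the graph depends only on the base points. It preserves $\varsigma\xi_v$ whenever $a_v(y)>0$, so it preserves the data.

It remains to check the joint density. The reversed observations lie over $B(0,2R)$, where $q_1^0=q_2^0$. Their densities $c_*(q^0+\varsigma\xi_{\rm in}b_R)$ are therefore unchanged. At all other observations $b_R$ vanishes. The volume form and the prior are also unchanged. ∎

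**Lemma 7 (Spectral separation).** Let $(\lambda,f)$ and $(\lambda',f')$ be the $\ell$-th eigenpairs for $\xi_{\rm in}=1$ and $\xi_{\rm in}=-1$, read on $\mathbb T$ and with signs aligned with $f^0$. If $\eta$ and $R$ are small, then
$$|\lambda-\lambda'|\ge cR^{s+d},\qquad\|\nabla(f-f')\|_{L^2(2R<|x|<3R)}\ge cR^{s+d/2}.$$

*Proof.* Let $q,q'$ be the two densities on $M_1$. Put $w=q-q'$, $e=f-f'$ and $A_q=q^2\sqrt{\det\mathsf g}\,\mathsf g^{-1}$. The weak equation for $f$ is
$$\int\langle A_q\nabla f,\nabla v\rangle\,dx=\lambda\int qfv\,d\mathrm{vol}_{\mathsf g}.$$
Lemma 17 gives $|\lambda-\lambda'|+\|e\|_{H^1}\le C\|w\|_2$. It also shows that, as $\eta,R\to0$, both eigenfunctions tend to a multiple of $f^0$ in $H^1$ while staying bounded in $C^{1,1/2}$. They therefore converge in $C^1$.

So there are constants $\alpha_0,\alpha_1>0$ with the following property. For every $\epsilon>0$ there is $r_1>0$ such that, for small $\eta$ and $R$, on $B(0,r_1)$,
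$$|A_{q'}-\alpha_0I|\le\epsilon,\qquad|(A_q-A_{q'})\nabla f-\alpha_1we_1|\le\epsilon|w|,\qquad|f|+|f'|\le\epsilon .$$
Subtracting the two weak equations gives, for $v$ supported in $B(0,r_1)$,
$$\Big|\alpha_1\int w\,\partial_1v+\alpha_0\int\nabla e\cdot\nabla v\Big|\le C\|w\|_2\big(\epsilon\|\nabla v\|_2+\|v\|_2\big),\tag{2}$$
where $C$ does not depend on $\epsilon$.

Take $v=x_1\chi(x/R)$, where $\chi$ is smooth, equals one on $B(0,2)$ and is supported in $B(0,3)$. Since $w=2c_*b_R$, we have $\int w\,\partial_1v\asymp R^{s+d}$. The right side of (2) is at most $C(\epsilon+R)R^{s+d}$. Fixing $\epsilon$ small gives $|\int\nabla e\cdot\nabla v|\ge cR^{s+d}$.

The function $\Delta v$ has mean zero, is supported in the annulus $\mathcal A=\{2R\le|x|\le3R\}$, and has $L^2$ norm at most $CR^{d/2-1}$. The Poincaré inequality on $\mathcal A$ gives
$$\Big|\int\nabla e\cdot\nabla v\Big|=\Big|\int e\,\Delta v\Big|\le CR^{d/2}\|\nabla e\|_{L^2(\mathcal A)} .$$
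This proves the second claim. For the first, test each weak equation with the other eigenfunction:
$$(\lambda-\lambda')\int qff'\,d\mathrm{vol}_{\mathsf g}=\int\langle(A_q-A_{q'})\nabla f,\nabla f'\rangle\,dx-\lambda'\int wff'\,d\mathrm{vol}_{\mathsf g}\ge c\int w\,dx.\qquad∎$$

### 2.3 Proof of Theorem 1

By Lemma 6, the Bayes risk of any estimator is at least half the expectation, on $\mathcal D$, of the sum of its losses before and after the involution.

For clustering, this sum is at least the distance between the two labelings modulo permutations. A permutation fixing 1 and 2 mismatches all points over $B(0,R)$. A permutation moving one of them mismatches all points with that label over $\{|x|\ge2R\}$. Since $nR^d\to\infty$, each of these counts exceeds $cnR^d$ with probability tending to one. Thus $\mathfrak R_n^{\rm cl}\ge cR^d\ge cV_n$.

For eigenpairs, the part of $M_1$ over $\{|x|\ge2R\}$ does not depend on $\xi$. On this part, $\|f+f'\|_{H^1}\ge c$, and $\|f-f'\|_{H^1}\ge cR^{s+d/2}$ by Lemma 7. Hence $\mathfrak R_n^{\rm eig}\ge cV_n^{1/2+s/d}$. The eigenvalue bound follows in the same way.

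It remains to bound $\mathfrak R_n^{\rm or}\le\mathfrak R_n^{\rm eig}$, for any $\beta$. This is the oracle bound of Chen and Li, which we rederive for our class. Place $N$ flat tori far apart, and let $R=cn^{-1/(2s+d)}$ with $c$ small. Add to $q_1^0$, and subtract from $q_2^0$, a signed sum of order $R^{-d}$ disjoint translates of $b_R$ inside $B(0,r_1)$. The Varshamov–Gilbert bound gives $\exp(cR^{-d})$ sign patterns whose pairwise differences $w$ satisfy $\|w\|_2\asymp R^s$.

Inequality (2) holds for each pair, with the same proof. Take $v=-R^2\partial_1w$. Then $\int w\,\partial_1v\asymp\|w\|_2^2$, $\|\nabla v\|_2\le C\|w\|_2$ and $\|v\|_2\le CR\|w\|_2$. Hence $\|\nabla e\|_2\ge cR^s$. The labeled samples have pairwise Kullback–Leibler divergence at most $CnR^{2s}$. Fano's inequality (Tsybakov, 2009) gives $\mathfrak R_n^{\rm or}\ge cR^s$. ∎

## 3 Minimax Upper Bound

For $\beta\le1$, the bounds without labels are trivial, so assume $\beta>1$. Put
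$$H=(C_*\log n/n)^{1/d}.$$
For $C_*$ large, a union bound over a net shows that the following event $\mathcal E$ has probability at least $1-n^{-2}$: every point of every $M_j$ is within $H$ of an observation with label $j$.

Call $\mathcal M'\in\mathbf M$ *compatible* if $\mathcal X_n\subset\bigcup_iM_i'$ and every point of every $M_i'$ is within $H$ of $\mathcal X_n\cap M_i'$. On $\mathcal E$, the true configuration is compatible. Our clustering estimator selects any compatible $\widehat{\mathcal M}$ and labels each observation by a component that contains it. Compatibility is a closed condition and $\mathbf M$ is compact, so the selection can be made measurably. If nothing is compatible, the estimators return a fixed default value.

### 3.1 Local Geometric Reduction

**Lemma 8 (Osculation).** There are $K,C_0\ge1$ and $t_0>0$ with the following property. Let $S,T_1,\dots,T_N$ be components, $x\in S$, $0<t\le t_0$ and $0\le\eta\le t/10$. Suppose every point of $S\cap B(x,Kt)$ is within $t$ of a point of $S$ whose distance to $\bigcup_iT_i$ is at most $\eta$. Then for some $T=T_i$,
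$$\operatorname{dist}(y,S)+\operatorname{dist}(y,T)\le C_0(1+\eta t^{-k})(t+|y-x|)^k\qquad\text{for all }y\in S\cup T.\tag{3}$$
The same holds if $S$ is a graph centered at $x$, over a tangent disc of radius $1/L$, with $W^{k,\infty}$ norm bounded by a fixed constant.

When (3) holds with $\eta=0$, we say that $S$ and $T$ *osculate at* $(x,t)$.

*Proof.* The set $S\cap B(x,Kt)$ contains $cK^d$ points that are $3t$-separated, with $c=c(d)$. Move each by at most $t$, as the hypothesis allows, and apply the pigeonhole principle. This gives some $T=T_i$ and a $t$-separated set $Y\subset S\cap B(x,2Kt)$ of at least $cK^d/N$ points, all within $\eta$ of $T$.

Let $\Psi$ be a graph parametrization of $S$ with $\Psi(0)\in Y$. Write $T$ locally as a graph $p^\perp=g(p^\top)$, and let $F(p)=p^\perp-g(p^\top)$. Then $|F|\asymp\operatorname{dist}(\cdot,T)$ in a ball of fixed radius. The map $\phi=F\circ\Psi$ is bounded in $W^{k,\infty}$ near the origin. It satisfies $|\phi|\le C\eta$ on $\Psi^{-1}(Y)$, which is a $t/2$-separated subset of $B(0,4Kt)$.

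Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $k-1$, and let $B_*=B(0,5Kt)$. The $t/4$-neighborhood $E$ of $\Psi^{-1}(Y)$ fills at least a fraction $c(d,N)$ of $B_*$. By Markov's inequality for polynomials,
$$\sup_E|P|\le C(\eta+(Kt)^k)+CK^{-1}\sup_{B_*}|P|.$$
Apply the Remez inequality (10) and fix $K$ large enough to absorb the last term. We obtain $\sup_{B_*}|P|\le C(\eta+t^k)$, and hence $|\phi(u)|\le C(1+\eta t^{-k})(t+|u|)^k$.

This proves (3) for $y\in S$ near $x$. For distant $y$ it is trivial. For $y\in T$, project $Y$ onto $T$ and exchange the roles of $S$ and $T$. ∎

**Lemma 9 (Identifiability).** For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. If $\mathcal M,\mathcal M'\in\mathbf M$ and $\bigcup_jM_j$ lies within $\epsilon'$ of $\bigcup_iM_i'$, then $\max_jd_H(M_j,M_j')\le\epsilon$ after relabeling.

*Proof.* By compactness, it suffices to show that $\bigcup M_j\subset\bigcup M_i'$ forces equality up to relabeling. Fix $j$, and let $E_i$ be the closure of the interior of $M_j\cap M_i'$ in $M_j$. The sets $E_i$ cover $M_j$, since finitely many closed nowhere dense sets cannot cover an open set. By Lemma 8 with $t\to0$ and continuity, $M_j$ and $M_i'$ osculate at $(x,0)$ for every $x\in E_i$.

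If $x\in E_i\cap E_{i'}$ with $i\ne i'$, it follows that $M_i'\cap B(x,t)$ lies within $Ct^k$ of $M_{i'}'$. By Assumption 2, a $2t$-separated subset of $E_i\cap E_{i'}$ has at most $Ct^{\beta-d}$ points. Since $\beta>1$, these intersections have zero $(d-1)$-dimensional Hausdorff measure.

The complement of their union is therefore connected and dense in $M_j$. It is partitioned by the relatively closed sets $E_i$, so it lies in one of them. Thus $M_j\subset M_i'$, and so $M_j=M_i'$. The $M_j$ are distinct by Assumption 2, so $j\mapsto i$ is a bijection. ∎

**Lemma 10 (Common charts).** There is $r>0$ such that, for every $\mathcal M\in\mathbf M$, every $j$ and every $x_0\in M_j$, there is a set $J\subset[N]$ containing $j$ with the following properties. Let $\mathcal M'\in\mathbf M$ satisfy $\max_ld_H(M_l,M_l')\le r^k$.

(a) For $l\in J$, the sets $M_l$ and $M_l'$ coincide in $B(x_0,10r)$ with graphs over $x_0+T_{x_0}M_j$. The graph maps $g_l,g_l'$ are 1-Lipschitz, bounded in $W^{k,\infty}$, and of size $O(r^2)$.

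(b) If $l\in J$, and $M_l$ and $M_i'$ osculate at $(x,t)$ with $|x-x_0|\le r$ and $t\le r$, then $i\in J$.

*Proof.* Put $C'=4^kC_0+1$ and
$$e_l=r^{-k}\sup\{\operatorname{dist}(y,M_l):y\in M_j\cap B(x_0,r)\}.$$
Since $e_j=0$, one of the intervals $(pC',(p+1)C']$, $0\le p<N$, contains no $e_l$. Let $J=\{l:e_l\le pC'\}$.

For $l\in J$, both $M_l$ and $M_l'$ come within $Cr^2$ of every point of $M_j\cap B(x_0,r)$. Their tangent planes near $x_0$ therefore make an angle $O(r)$ with $T_{x_0}M_j$. For small $r$, the implicit function theorem gives (a).

In (b), the triangle inequality and (3) give $e_i\le e_l+4^kC_0+1\le(p+1)C'$. Hence $i\in J$. ∎

### 3.2 Continuation along Visible Paths

Fix such a chart. Let $\Omega=B(0,r/2)\subset\mathbb R^d$ and $x_l(u)=(u,g_l(u))$. For a map $\phi$, define
$$[\phi](u)=\max_{0\le p<k}|\nabla^p\phi(u)|^{1/(k-p)},$$
using operator norms. This quantity is subadditive in $\phi$. If $\|\nabla^k\phi\|_\infty\le A$ with $A\ge1$, Taylor's formula gives
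$$|\nabla^p\phi(v)|\le\big([\phi](u)+A|v-u|\big)^{k-p},$$
so $[\phi]$ is $A$-Lipschitz.

Suppose $l\in J$, and $M_l$ and $M_i'$ osculate at $(x_l(u),t)$, with $u\in\Omega$ and $t\le r$. Then $i\in J$ and $|g_l-g_i'|\le Ct^k$ on $B(u,t)$. Taylor's formula and Markov's inequality give
$$[g_l-g_i'](u)\le C_1t\tag{4}$$
for a constant $C_1\ge C_0$.

Define the separation scale
$$\delta(u)=\theta\min\Big\{1,\ \min_{l\ne l'\in J}[g_l-g_{l'}](u)\Big\},$$
where the constant $\theta\le1/(3C_1)$ is small enough to make $\delta$ a $\frac12$-Lipschitz function. Assumption 2 gives
$$|\{u\in\Omega:\delta(u)\le t\}|\le Ct^\beta\qquad(t>0).\tag{5}$$

Call $u\in\Omega$ *visible* if $t:=\min\{H,\delta(u)\}$ is positive and, for every $l\in J$, each point of $M_l\cap B(x_l(u),Kt)$ is within $t$ of an observation with label $l$. Visibility does not depend on $\mathcal M'$. On $\mathcal E$, all of $\{\delta>H\}$ is visible.

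**Lemma 11 (Matching).** Let $\mathcal M'$ be compatible and as in Lemma 10. For every connected set of visible points there is a permutation $\sigma$ of $J$ such that $|g_l-g'_{\sigma(l)}|\le(C_1H)^k$ on that set, for all $l\in J$.

*Proof.* Let $u$ be visible. By Lemma 8 and (4), each $l\in J$ has some $\sigma_u(l)\in J$ with
$$[g_l-g'_{\sigma_u(l)}](u)\le C_1\min\{H,\delta(u)\}.$$
Since $[g_l-g_{l'}](u)\ge3C_1\delta(u)$ for $l\ne l'$, the map $\sigma_u$ is injective, hence bijective. Subadditivity then gives $[g_l-g_i'](u)\ge2C_1\delta(u)$ for every $i\in J$ other than $\sigma_u(l)$. The continuous functions $[g_l-g_i']/\delta$ thus avoid the interval $(C_1,2C_1)$ at visible points. So $\sigma_u$ is constant on connected sets. ∎

**Lemma 12 (Enclosed regions).** Let $\Omega$ be a ball or a component. Let $\delta$ be 1-Lipschitz on $\Omega$, with $|\{\delta<2H\}|\le CH^\beta$. Let $O_i$ be the connected pieces of $\{\delta>H\}$, and call $O_i\cap\{\delta\ge2H\}$ the *core* of $O_i$. If the core volumes are $v_1\ge v_2\ge\cdots$, then
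$$\sum_{i\ge2}v_i^{(d-1)/d}\le CH^{\beta-1}.$$

*Proof.* The function $\phi_i=\mathbf 1_{O_i}\min\{1,\delta/H-1\}$ is Lipschitz. For $i\ge2$, it equals one on the $i$-th core and zero on the first. Also $\sum_i\int|\nabla\phi_i|\le CH^{\beta-1}$. Apply the Sobolev inequality (11) to each $\phi_i$. ∎

Lemma 12 alone would give the rate up to logarithms. The exact rate comes from paths that cross $\{\delta\le H\}$.

**Proposition 13 (Bridges).** Let $1<\beta<d$. With probability at least $1-Cn^{-2}$, there is a set $U\subset\Omega$ with $|\Omega\setminus U|\le CV_n$ that lies in one connected set of visible points. Moreover, $U$ belongs to a deterministic family of at most $\exp((\log n)^C)$ sets.

*Proof.* Write $V=V_n$, so that
$$V^{(d-1)/d}\log n=n^{-(\beta-1)/d}.\tag{6}$$

*Step 1: few cores matter.* Define $\Lambda$ by $H^{\beta-1}=\Lambda V^{(d-1)/d}$. It is a constant times a positive power of $\log n$. Call a core *large* if its volume is at least $\Lambda^{-d}V$. By Lemma 12, there are at most $C\Lambda^d$ large cores, and the others have total volume at most
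$$C(\Lambda^{-d}V)^{1/d}\Lambda V^{(d-1)/d}=CV.$$
Since $\beta<d$, we also have $|\{\delta<2H\}|\le CH^\beta\le V$. So the large cores cover all but $CV$ of $\Omega$.

Fix a division of the large cores into two groups whose unions $A_0,A_1$ both have volume at least $C_2V$. The constant $C_2$ is chosen below. A *crossing* is a rectifiable path in $\Omega$ from $A_0$ to $A_1$. Its *footprint* is the set of its points where $\delta\le H$, which is nonempty. After each point of its footprint, a crossing continues for length at least $2H$, because it ends in $\{\delta\ge2H\}$.

*Step 2: the cost of a crossing.* Except with probability $e^{-cn}$, the labeled sample can be coupled to contain a Poisson sample of mean size $n/2$. For a small $c_0\le1$, put
$$\psi(t)=-\log(1-e^{-c_0nt^d}).$$
This function is decreasing. For $t\le H$, a ball of radius $t/4$ centered on $M_l$ contains a Poisson point with label $l$ with probability at least $e^{-\psi(t)}$.

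With $\bar\delta=\max\{\delta,1/n\}$, define the bounded weight
$$\omega=\frac{\psi(\bar\delta/2)}{\bar\delta}+\frac{\mathbf 1_{\{\delta<2H\}}}{\Lambda H}.$$
By (5), (6) and a dyadic decomposition,
$$\int_\Omega\omega\le C\sum_{t\in2^{\mathbb Z}}t^{\beta-1}\psi(t/4)+CV^{(d-1)/d}\le Cn^{-(\beta-1)/d}.\tag{7}$$
The sum converges at small $t$ because $\beta>1$.

Call a crossing $\gamma$ *cheap* if $\int_\gamma\omega\le\alpha\log n$, where $\alpha<1/2$ is chosen below. If $u$ is in the footprint, then $\bar\delta\le2\bar\delta(u)$ on the following arc of length $\bar\delta(u)$. This arc costs at least $\frac12\psi(\bar\delta(u))$. Since $\psi(1/n)\ge\log n$, a cheap crossing stays in $\{\delta>1/n\}$.

Along a cheap crossing, let $u_1$ be the first point of the footprint. Given $u_p$, set $t_p=\delta(u_p)$, travel length $t_p$, and let $u_{p+1}$ be the first footprint point from there on. The arcs traveled are disjoint, so
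$$\sum_p\psi(t_p)\le2\alpha\log n.$$

For each $p$ and each $l\in J$, choose a $t_p/4$-net of $M_l\cap B(x_l(u_p),4Kt_p)$ of bounded size. Let $E(\gamma)$ be the event that every net point is within $t_p/4$ of a Poisson point with label $l$. Every footprint point $u$ satisfies $|u-u_p|\le t_p$ for some $p$, and then $t_p/2\le\delta(u)\le3t_p/2$. So $E(\gamma)$ makes the whole footprint visible.

Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality; Last and Penrose, 2017). Therefore
$$\mathbb P(E(\gamma))\ge n^{-C_3\alpha}.$$
Fix $\alpha$ with $C_3\alpha\le\frac12(1-\beta/d)$.

The event $E(\gamma)$ depends only on points over the $5KH$-neighborhood of the footprint. Moreover, the footprint is covered by at most $\Lambda\log n$ balls of radius $H$. To see this, repeat the selection with arcs of length $H$. Each such arc lies in $\{\delta<2H\}$ and so costs at least $1/\Lambda$.

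*Step 3: there are many cheap crossings.* Take a maximal family $\gamma_1,\dots,\gamma_m$ of cheap crossings whose footprints are more than $10KH$ apart. Let $\mathcal N$ be the $11KH$-neighborhood of these footprints, and put
$$\bar\omega=\omega+H^{-1}(\log n)\mathbf 1_{\mathcal N}.$$
Every crossing has $\bar\omega$-cost at least $\alpha\log n$. Indeed, either it is not cheap, or by maximality it spends length at least $H$ in $\mathcal N$.

Define
$$\phi(u)=\min\Big\{1,\ \frac1{\alpha\log n}\inf_\gamma\int_\gamma\bar\omega\Big\},$$
where the infimum is over paths in $\Omega$ from $A_0$ to $u$. This function is Lipschitz, equals zero on $A_0$ and equals one on $A_1$. Differentiating along coordinate lines gives $|\nabla\phi|\le C\bar\omega/(\alpha\log n)$ almost everywhere. By (11) and (7),
$$c\alpha\,(C_2V)^{(d-1)/d}\log n\le\int_\Omega\bar\omega\le Cn^{-(\beta-1)/d}+Cm\Lambda H^{d-1}\log^2n .$$
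By (6), we can fix $C_2$ so large that the left side is at least twice the first term on the right. Then
$$m\ge n^{1-\beta/d}(\log n)^{-C}.$$

*Step 4: conclusion.* The events $E(\gamma_i)$ are independent. They all fail with probability at most $\exp(-mn^{-C_3\alpha})\le\exp(-n^c)$. There are at most $2^{C\Lambda^d}$ divisions. So with probability at least $1-Cn^{-2}$, the event $\mathcal E$ holds and every division from Step 1 has a visible crossing.

On this event, sort the large cores into classes joined by visible paths. No union of classes can have volume at least $C_2V$ while the remaining classes do too. If every class had volume below $C_2V$, some union would have volume in $[C_2V,2C_2V)$, a contradiction. So one class has volume at least $C_2V$, and the others total less than $C_2V$. Let $U$ be the union of the cores in this class. ∎

### 3.3 Proof of Theorem 2

Put $\tau=(2C_1H)^k$, and fix a small constant $\epsilon\le r^k$. On $\mathcal E$, Lemma 9 lets us relabel every compatible $\mathcal M'$ so that $\max_jd_H(M_j,M_j')\le\epsilon$.

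**Proposition 14 (Agreement of compatible configurations).** Let $1<\beta<d$. With probability at least $1-Cn^{-2}$, there are sets $U_j\subset M_j$ with $|M_j\setminus U_j|\le CV_n$ such that, for every compatible $\mathcal M'$ and every $x\in U_j$,
$$\operatorname{dist}(x,M_j')\le\tau,\qquad\operatorname{dist}(x,M_i')\ge10\tau\quad(i\ne j).\tag{8}$$
At most $CnV_n$ observations satisfy $X_a\notin U_{Z_a}$. If $\beta>d$, then (8) holds on $\mathcal E$ for deterministic sets with $|M_j\setminus U_j|\le CH^\beta$.

*Proof.* Cover $M_j$ by a bounded number of chart images $x_j(\Omega)$. In each chart take $U$ from Proposition 13. If $\beta>d$, then (5) and the Lipschitz property force $\delta\ge c$ on $\Omega$, and we take $U=\Omega$.

Let $U_j$ be the union of the sets $x_j(U)$, with the points within $11\tau$ of another true component removed. The removed volume is at most $CH^\beta$, which gives the volume bounds. For $\beta<d$, the quantity $nV_n$ grows polynomially. The count then follows from Chernoff's bound and a union bound over the deterministic family.

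In a chart, let $\sigma$ be the permutation that Lemma 11 provides on $U$. Since $|g_l-g_l'|\le C\epsilon$ for all $l\in J$, we have $|g_l-g_{\sigma(l)}|\le\tau+C\epsilon$ on $U$. For small $\epsilon$, Assumption 2 forces $\sigma(l)=l$. This proves the first part of (8).

Now let $x=x_j(u)\in U_j$ with $u\in U$, and suppose $x'\in M_i'$ satisfies $|x-x'|<10\tau$. By compatibility and Lemma 8 with $S=M_i'$, some $M_l$ osculates $M_i'$ at $(x',H)$. Then $\operatorname{dist}(x,M_l)<11\tau$, so $l=j$. Thus $M_j$ and $M_i'$ osculate at $(x,2H)$. By Lemma 10(b) and (4), $i\in J$ and $|g_j(u)-g_i'(u)|\le\tau$. Since also $|g_i(u)-g_i'(u)|\le\tau$, the point $x$ is within $2\tau$ of $M_i$. Hence $i=j$. ∎

#### 3.3.1 Clustering

By (8), an observation with $X_a\in U_{Z_a}$ lies on no estimated component other than $\widehat M_{Z_a}$, so it is labeled correctly. This gives $\mathfrak R_n^{\rm cl}\le CV_n$ for $\beta<d$. For $\beta>d$, all labels are correct except with probability $n^{-2}+CnH^\beta\to0$.

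#### 3.3.2 Eigenpairs

Lowering $\kappa$ and enlarging $L$ only enlarges the class. If $\beta\ge d$, we may therefore replace $\beta$ by $\beta_*$. So assume $1<\beta<d$, and write $\varepsilon_n=n^{-s/(2s+d)}+V_n^{1/2+s/d}$.

*Step 1: a region where labels are certain.* Use half of the sample to define compatibility and to choose $\widehat{\mathcal M}$. Work on the event of Proposition 14 for this half. By Assumption 2, distinct components of a configuration are at Hausdorff distance at least $c$. The relabelings above can thus be found from the data, by matching each compatible configuration to $\widehat{\mathcal M}$.

Let $T_j$ be the set of $y\in\widehat M_j$ such that every compatible $\mathcal M'$ satisfies
$$\operatorname{dist}(y,M_j')\le2\tau,\qquad\operatorname{dist}(y,M_i')\ge9\tau\quad(i\ne j).$$
Let $\pi_j$ be the nearest-point projection onto $\widehat M_j$. By Lemma 16, it maps $M_j$ diffeomorphically onto $\widehat M_j$. By (8), $\pi_j(U_j)\subset T_j$, so $|\widehat M_j\setminus T_j|\le CV_n$.

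Accept an observation $X$ from the second half for component $j$ if $\operatorname{dist}(X,\widehat M_j)\le4\tau$ and $\pi_j(X)\in T_j$. The truth is compatible, so no point of another component is accepted. By the last claim of Lemma 16, every $X\in M_j$ with $\pi_j(X)\in T_j$ is accepted.

The accepted projections thus have sub-probability density $p_j\mathbf 1_{T_j}$, where $p_j$ is the density of the pushforward of $q_j\,d\mathrm{vol}$ under $\pi_j$. Since $k\ge s+2$, the function $p_j$ lies in a known class $\mathcal P$ of functions bounded below and bounded in $W^{s,\infty}$.

*Step 2: densities.* Let $b=n^{-1/(2s+d)}$. Piecewise polynomials in charts form a space of dimension at most $Cb^{-d}$ that approximates $\mathcal P$ uniformly within $Cb^s$. Take an $L^2(T_j)$-orthonormal basis of its restriction to $T_j$. Estimate each coefficient of $p_j$ by summing over accepted projections and dividing by the size of the second half.

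Given the first half, each estimate is unbiased with variance at most $C/n$. The resulting estimator has expected $L^2(T_j)$ error at most $Cb^s$. Let $\widehat p_j\in\mathcal P$ be nearest to it in $L^2(T_j)$. This at most doubles the error, and Lemma 15 gives
$$\mathbb E\|\widehat p_j-p_j\|_{L^2(\widehat M_j)}\le C\varepsilon_n .$$

*Step 3: metrics.* Let $\nu=(\pi_j|_{M_j})^{-1}-\mathrm{id}$. This map is bounded in $W^{s+1,\infty}$, and $|\nu|\le4\tau$ on $T_j$. Tile the charts of $\widehat M_j$ by cubes of side $H$. On a cube at least half filled by $T_j$, apply (10) and Markov's inequality to the Taylor polynomial of $\nu$ of degree $s$. This gives
$$|\nabla\nu|\le C(\tau+H^{s+1})/H\le CH^s.$$
The other cubes have total volume at most $CV_n$. Lemma 15 applied to $\nabla\nu$ gives $\|\nabla\nu\|_2\le C\varepsilon_n$.

*Step 4: plug-in.* Transported to $\widehat M_j$, the true eigenproblem has mass density $p_j$ and a Lipschitz energy matrix $A_j$ with $|A_j-p_j^2I|\le C|\nabla\nu|$. Solve the eigenproblem on $\bigsqcup_j\widehat M_j$ with the densities $\widehat p_j$, and take an $\ell$-th eigenfunction supported on one component. Extend it to $\mathbb R^D$ by composing with the projection onto that component and multiplying by a fixed tubular cutoff.

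By Lemma 17, the loss is at most $C\sum_j(\|\widehat p_j-p_j\|_2+\varepsilon_n)$ whenever this quantity is small. The loss is always bounded by a constant. Taking expectations gives $\mathfrak R_n^{\rm eig}\le C\varepsilon_n$.

*Revealed labels.* Here $\beta$ is arbitrary. Choose any component $\widehat M_j$ containing the first-half observations with label $j$. On $\mathcal E$, Lemma 8 places $M_j$ within $C_0H^k$ of $\widehat M_j$. Steps 2–4 apply with $T_j=\widehat M_j$ and give $\mathfrak R_n^{\rm or}\le Cn^{-s/(2s+d)}$. ∎

## 4 A Polynomial-Time Estimator

### 4.1 Graph Construction

A *patch at $X_a$* is the graph, over a $d$-dimensional disc of radius $1/L$ centered at $X_a$, of a polynomial map of degree less than $k$ with bounded coefficients and no constant or linear term. Restrict the frames and coefficients to $H^k$-nets, so that there are polynomially many patches. The *Taylor patch* at $X_a$ is the rounded Taylor graph of $M_{Z_a}$.

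Call a patch $P$ at $X_a$ *supported* if every point of $P\cap B(X_a,2KH)$ is within $2H$ of a point of $P$ whose distance to $\mathcal X_n$ is at most $A_0H^k$. For a suitable constant $A_0$, all Taylor patches are supported on $\mathcal E$.

Define the pseudometric
$$\mathsf D_x(S,T)=H^{-k}\sup_{z\in B(x,H)}|\operatorname{dist}(z,S)-\operatorname{dist}(z,T)|.$$
Say that a patch $P$ at $X_a$ *follows* $M_l$ if $\mathsf D_y(P,M_l)\le A_1$ whenever $|y-X_a|\le4H$. For a suitable $A_1$, every Taylor patch follows its own component. By Lemma 8 with $t=2H$, we may also arrange that every supported patch follows some component.

Lemma 8 with $t=H/K$ gives a constant $A_2$ with the following property. Let $S$ be a patch at $x$ or a component through $x$. For each fixed $A$ and all large $n$,
$$\mathsf D_x(S,M_l)\le A\quad\Longrightarrow\quad\mathsf D_y(S,M_l)\le A_2(A+1)\quad\text{for }|y-x|\le4H.\tag{9}$$
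Put $A_3=3A_1+A_2(3A_1+1)$. The algorithm is as follows.

1. List all supported patches.
2. Discard a patch $P$ at $X_a$ if some listed patch $Q$, centered within $2H$ of $X_a$, has $2A_1<\mathsf D_{X_a}(P,Q)\le A_3$.
3. Join two remaining patches if their centers are within $3H$ and their $\mathsf D$-distance is at most $2A_1$ at both centers.
4. Keep the $N$ connected clusters with the most distinct centers. Give $X_a$ the label of a kept cluster containing a patch at $X_a$, or an arbitrary label if there is none.

Each test is a first-order sentence over the reals with boundedly many variables and $O(n)$ polynomials of bounded degree. It can be decided in polynomially many arithmetic operations (Basu, Pollack and Roy, 2006).

### 4.2 Proof of Theorem 4

Work on $\mathcal E$. For a remaining patch $P$ at $X_a$, let $I(P)=\{l:\mathsf D_{X_a}(P,M_l)\le3A_1\}$. No $l$ satisfies
$$3A_1<\mathsf D_{X_a}(P,M_l)\le A_3-A_1.$$
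Otherwise $M_l$ would have an observation within $2H$ of $X_a$, and its Taylor patch would cause $P$ to be discarded.

If $P$ is joined to a patch $Q$ at $X_b$ and $l\in I(P)$, then (9) gives $\mathsf D_{X_b}(Q,M_l)\le A_3-A_1$. Hence $l\in I(Q)$. So $I$ is constant on clusters.

Define
$$G_j=\{x\in M_j:\mathsf D_x(M_j,M_l)\le A_3+2A_1\text{ for some }l\ne j\}.$$
Suppose a supported patch $P$ follows $M_j$ and has center in $M_j\setminus G_j$. A patch $Q$ in Step 2 is within $2A_1$ of $P$ if it follows $M_j$, and farther than $A_3$ if it follows another component. So $P$ remains, and $I(P)=\{j\}$. Two such patches are joined whenever their centers are within $3H$.

By (9) and Assumption 2, Lemma 12 applies on $M_j$ to $\delta=\min\{1,\operatorname{dist}(\cdot,G_j)\}$. It gives a connected piece $O_j$ of $\{\delta>H\}$ with
$$|M_j\setminus O_j|\le C\big(H^\beta+H^{(\beta-1)d/(d-1)}\big).$$
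Follow a path in $O_j$ in steps of length at most $H$, and pass to the nearest observations with label $j$. This shows that the Taylor patches of $M_j$ centered in $O_j$ lie in one cluster $\mathcal C_j$. The clusters $\mathcal C_j$ are distinct, since $I=\{j\}$ on $\mathcal C_j$.

If an observation with label $j$ lies in $O_j$ and is farther than $A_1H^k$ from the other components, all its supported patches follow $M_j$ and lie in $\mathcal C_j$. The remaining observations fall in a deterministic set of mass $O(H^\beta+H^{(\beta-1)d/(d-1)})$. Except with probability $e^{-cn}$, the $\mathcal C_j$ are therefore the $N$ kept clusters, and errors occur only in this set. Its mass is at most $C(\log n/n)^{(\beta-1)/(d-1)}$ for $\beta\le d$, and is $o(1/n)$ for $\beta>d$. ∎

## 5 Conclusion & Future Direction

For components of equal dimension, the exponent $k\kappa$ determines the minimax difficulty of MMC and the value of the labels. For smooth transversal components, the gap left by Chen and Li is not statistical. Under sufficiently tangential contact, unknown membership has a polynomial cost that no estimator avoids.

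Several questions are not settled here. We have not treated noise or components of different dimensions. The lower bound uses $D\ge3d+2$, and the rates could be better for hypersurfaces. For eigenvalues alone we give no matching upper bound. Finally, the estimators attaining the exact rates search over $\mathbf M$, and we do not know whether the logarithmic gain is available in polynomial time.

## Appendix A. Auxiliary Analytic Tools

### A.1 Remez and Sobolev Inequalities

Let $Q\subset\mathbb R^d$ be a ball or a cube, let $E\subset Q$ satisfy $|E|\ge\alpha|Q|$, and let $P$ be a polynomial of degree less than $k$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|P|\le C(\alpha,k,d)\sup_E|P|.\tag{10}$$

Let $\Omega$ be a ball or a component, and let $\phi$ be Lipschitz on $\Omega$, with $\phi=0$ on $A_0$ and $\phi=1$ on $A_1$. Then
$$\int_\Omega|\nabla\phi|\ge c\min\{|A_0|,|A_1|\}^{(d-1)/d}.\tag{11}$$
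This follows from the Sobolev–Poincaré inequality $\|\phi-\bar\phi\|_{d/(d-1)}\le C\|\nabla\phi\|_1$, where $\bar\phi$ is the mean. The constant is uniform over components, by chaining over a bounded number of overlapping charts.

**Lemma 15 (Filling holes).** Let $M$ be a component, let $\phi$ be bounded in $W^{s,\infty}(M)$, and let $T\subset M$ satisfy $|M\setminus T|\le v$. Then
$$\|\phi\|_{L^2(M)}\le C\big(\|\phi\|_{L^2(T)}+v^{1/2+s/d}\big).$$

*Proof.* We may assume that $v$ is small. Tile a bounded number of charts by cubes $Q$ of side $Cv^{1/d}$, so that $T$ fills at least half of each. On at least half of $Q\cap T$, the function $|\phi|^2$ is at most twice its mean over $Q\cap T$. Applying (10) there to the Taylor polynomial of degree $s-1$ gives
$$\sup_Q|\phi|^2\le\frac C{|Q|}\int_{Q\cap T}|\phi|^2+Cv^{2s/d}.$$
Multiply by $|Q\setminus T|$ and sum over $Q$. ∎

### A.2 Projection between Nearby Components

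**Lemma 16.** Let $k\ge3$, and let $S,T$ be components such that $S$ lies within a sufficiently small distance $\epsilon$ of $T$. The nearest-point projection $\pi:S\to T$ is a diffeomorphism, and $\pi$ and $\pi^{-1}$ are bounded in $W^{k-1,\infty}$. Moreover, $|x-\pi(x)|\le2\operatorname{dist}(\pi(x),S)$ for all $x\in S$.

*Proof.* By the inverse function theorem on the normal bundle, the projection is bounded in $W^{k-1,\infty}$ on a fixed tube around $T$. Comparing the two manifolds on a ball of radius $\sqrt\epsilon$ shows that $T_xS$ and $T_{\pi(x)}T$ make an angle $O(\sqrt\epsilon)$. So $\pi$ is a local diffeomorphism with uniform bounds. It is onto because $S$ is compact and $T$ is connected.

A chord of $S$ from $x$ of length at most $2\epsilon$ makes an angle $O(\sqrt\epsilon)$ with $T_{\pi(x)}T$, whereas the fiber of the projection through $x$ is normal to that plane. This gives injectivity and the last claim. ∎

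### A.3 Eigenpair Stability

The next lemma extends the density perturbation bound used by Chen and Li to perturbations of the metric.

**Lemma 17.** On a disjoint union of $N$ components, consider the eigenproblem $\int\langle A\nabla f,\nabla v\rangle=\lambda\int qfv$, and a second one with coefficients $(A',q')$. Assume that $A,A'$ are symmetric, and that all coefficients are uniformly Lipschitz and bounded above and below. Put $\Delta=\|A-A'\|_2+\|q-q'\|_2$.

Then, for $m\le\ell+1$, the normalized eigenfunctions are bounded in $C^{1,1/2}$ and $|\lambda_m-\lambda_m'|\le C\Delta$. If $|\lambda_{\ell\pm1}-\lambda_\ell|\ge c$, then also $\min_\pm\|f_\ell\pm f_\ell'\|_{H^1}\le C\Delta$.

*Proof.* Test functions with disjoint supports bound the first $\ell+1$ eigenvalues. Local boundedness and Schauder estimates then bound the eigenfunctions in $C^{1,1/2}$ (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.32). On the span of the first $m$ eigenfunctions of either problem, the two Rayleigh quotients differ by at most $C\Delta$. The min–max principle gives the eigenvalue bound.

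For the eigenfunction bound we may assume that $\Delta$ is small. Then $|\lambda_m'-\lambda_\ell|\ge c(1+\lambda_m')$ for all $m\ne\ell$. Since $f_\ell$ and $\nabla f_\ell$ are bounded,
$$\Big|\int\langle A'\nabla f_\ell,\nabla v\rangle-\lambda_\ell\int q'f_\ell v\Big|\le C\Delta\|v\|_{H^1}.$$
Expand $f_\ell=\sum_mc_mf_m'$, and take $v=\sum_{m\ne\ell}\operatorname{sign}(\lambda_m'-\lambda_\ell)c_mf_m'$. This yields
$$\sum_{m\ne\ell}(1+\lambda_m')c_m^2\le C\Delta^2.$$
Finally, $\sum_mc_m^2=\int q'f_\ell^2=1+O(\Delta)$, so $|c_\ell|=1+O(\Delta)$. ∎
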